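# How Long Until Implicit Bias Implies Adversarial Robustness?

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow ReLU networks trained on $K$ nearly orthogonal clusters can be attacked at radius $O(1/\sqrt K)$. Min and Vidal proposed a polynomial ReLU activation (pReLU) as a remedy, and later proved that it reaches the optimal radius $1/\sqrt2$ when the cluster centers are exactly orthonormal. We determine what gradient flow learns from centers in $\mathbb R^D$ whose correlations are nonzero but vanish as $D$ grows. For every degree $p>2$ there is a sharp transition at correlation $D^{-1/2}$. Up to this level, the network is optimally robust from time $D^{p/2-1}$ on. Above it, single neurons absorb whole groups of clusters, according to an explicit greedy rule. For positive or random correlations, the resulting classifier is as vulnerable as a ReLU network. It does eventually become optimally robust, but only at time $\exp\exp(D^{p/2-1+o(1)})$. In particular, appending zeros to the inputs can change the time to robustness from polynomial to doubly exponential.

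## 1 Introduction

A training algorithm may miss a robust classifier even when the architecture can represent one. Frei et al. (2023) showed this for shallow ReLU networks on data made of $K$ nearly orthogonal clusters, or *subclasses*. Min and Vidal (2024) traced the failure to neurons that average the subclass centers, and introduced the pReLU activation, whose neurons prefer individual centers. For orthonormal centers, both halves of this explanation are now theorems (Li et al., 2025; Min and Vidal, 2025).

The negative result of Frei et al. tolerates small correlations between centers, while the positive results assume there are none. This looks like a technicality, since the robust pReLU classifier is barely affected by small correlations. We ask whether gradient flow still finds it.

**Paper contributions.** We analyze gradient flow from random initialization, over an infinite time horizon, for centers whose correlations have order $D^{-\beta}$.

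- If $\beta\ge 1/2$, the network is optimally robust at all times after $D^{p/2-1}$.
- If $\beta<1/2$, it first learns a classifier that averages the centers over the blocks of a partition, which we identify exactly. For positive within-class correlations, this classifier has the same decision boundary as the ReLU classifier. For random centers, its robust radius is $O(1/\sqrt K)$ when the classes are balanced.
- The averaged classifier persists for a doubly exponential time and is then replaced by the robust one. Our upper and lower bounds on $\log\log$ of this time match up to logarithmic factors.
- Subtracting a vanishing multiple of the data mean from the training inputs removes the delay.

**Relation to existing analyses of implicit bias.** Several ingredients come from earlier work. The escape time $D^{p/2-1}$ is the familiar one from single-index models (Ben Arous et al., 2021). That the best-aligned neuron wins each direction, by a gap inherited from initialization, is the mechanism in Ge et al. (2021) and Ren et al. (2025), who treat orthogonal targets and the squared loss. We use the margin monotonicity of Lyu and Li (2020), and trap the flow near a local maximum of the margin in the spirit of Lyu et al. (2021). That spare neurons let a wide network improve its margin is the idea behind Chizat and Bach (2020). The suppression of one feature by another that already fits the data is known as gradient starvation (Pezeshki et al., 2021). The new elements here are the merging of subclasses between two successive escapes, its threshold, and the exact scale of the resulting delay.

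**Paper organization.** Section 2 gives the setting and Section 3 the results. Section 4 explains the mechanism. All proofs are in the appendices.

**Notation.** We write $\sigma(z)=\max\{z,0\}$, $[K]=\{1,\dots,K\}$ and $\|g\|_\infty=\sup_{\|x\|\le1}|g(x)|$. Throughout,
$$r=p-2,\qquad L=\log D,\qquad T=D^{r/2}.$$
Limits are taken as $D\to\infty$, and "with high probability" means with probability tending to one. The symbols $\lesssim,\gtrsim,\asymp$ hide constants independent of $D$ and of time.

## 2 Problem Setting

**Data distribution.** Fix labels $y_1,\dots,y_K\in\{\pm1\}$, of which $K_1\ge1$ are positive and $K_2\ge 1$ are negative. Fix $\beta>0$ and a symmetric $K\times K$ matrix $B$ with zero diagonal. The subclass centers are unit vectors $\mu_1,\dots,\mu_K\in\mathbb R^D$ with
$$G_{kl}:=\langle\mu_k,\mu_l\rangle=\eta\,(B_{kl}+o(1))\quad(k\ne l),\qquad \eta=D^{-\beta}.$$
A test sample has a uniformly random subclass $k$, label $y=y_k$, and input $x\sim\mathcal N(\mu_k,\frac{\alpha^2}{D}I)$, where $\alpha\ge0$ is fixed.

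**Robustness of a classifier.** The robust accuracy of $g$ at radius $\rho$ is
$$\mathrm{Acc}_\rho(g)=\mathbb P\Big(\min_{\|\delta\|\le\rho}y\,g(x+\delta)>0\Big).$$
No classifier has robust accuracy tending to one at a radius above $1/\sqrt2$, the limiting half-distance between centers.

**Shallow pReLU networks.** For a fixed real $p>2$, the network with parameters $\theta=(w_j,v_j)_{j\le h}$ is
$$f(x;\theta)=\sum_{j=1}^h v_j\frac{\sigma^p(\langle w_j,x\rangle)}{\|w_j\|^{p-1}}.$$

**Gradient flow training.** As in the alignment analysis of Min and Vidal (2024), the training set consists of the centers. We run $\dot\theta=-\nabla\mathcal L$ with
$$\mathcal L=\sum_{k=1}^K\ell_k,\qquad \ell_k=e^{-f_k},\qquad f_k=y_kf(\mu_k;\theta).$$
The initialization is $w_j(0)=\epsilon u_j(0)$ and $v_j(0)=\epsilon s_j$. The directions $u_j(0)$ are uniform on the sphere, the signs $s_j$ are uniform, and all are independent. For some constant $C_0$ we assume
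$$h\to\infty,\qquad D^{-C_0}\le\epsilon\le h^{-1/2}.$$
The width may therefore be any power of $D$.

## 3 Main Results on Adversarial Robustness

**Block classifiers.** Let $\mathcal S$ be a partition of $[K]$ in which the members of each block $S$ share a label $y_S$. Define
$$F_{\mathcal S}(x)=\sum_{S\in\mathcal S}y_S\,\sigma^p\Big(\Big\langle\sum_{k\in S}\mu_k,\,x\Big\rangle\Big).$$
The partition into singletons gives the robust classifier $F^{(p)}$ of Min and Vidal (2024). The partition into the two classes gives a function with the same sign as their non-robust ReLU classifier $F$.

Let $n_k$ be the size of the block containing $k$, and $n_k^*$ the size of the largest block with the opposite label. Put $\rho_k=(n_k+n_k^*)^{-1/2}$.

**Proposition 1 (Robustness of block classifiers).** *Let $g$ be positively homogeneous of degree $p$, with $\|g-F_{\mathcal S}\|_\infty\to0$. For every fixed $\rho\ge 0$ outside $\{\rho_1,\dots,\rho_K\}$,*
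$$\mathrm{Acc}_\rho(g)\to \frac1K\,\#\{k:\rho<\rho_k\}.$$

Thus every block classifier generalizes on clean data. The critical radius is $1/\sqrt2$ for singletons and $1/\sqrt K$ for the two classes.

**The merging rule.** Given $B$ and an ordering of $[K]$, we build a partition one block at a time. The *seed* of a new block is the first unassigned subclass $k$. Let $S=\{k\}$, let $R$ be the set of other unassigned subclasses with label $y_k$, and set $\xi_l=0$ for $l\in R$. Then repeat:

1. With $n=|S|$, compute $Z_l=\xi_l+n^{-1/2}\sum_{k'\in S}B_{k'l}$ for $l\in R$.
2. If $R$ is empty or all $Z_l<0$, the block $S$ is complete.
3. Otherwise move the maximizer $l^*$ of $Z_l$ from $R$ to $S$. For each remaining $l\in R$, set
$$\xi_l\leftarrow\Big(\frac n{n+1}\Big)^{p^2/4}(\xi_l+J_l),\qquad J_l=\begin{cases}(Z_l^{-r}-Z_{l^*}^{-r})^{-1/r}-Z_l,&Z_l>0,\\ 0,&Z_l\le0.\end{cases}$$

Call $B$ *regular* if, for every ordering and at every step, $\max_lZ_l$ is nonzero and is attained only once when positive. Almost every $B$ is regular (Appendix A). Call $B$ *positive* if $B_{kl}>0$ for all distinct $k,l$ with the same label. For positive $B$ we define the output to be the two classes, regardless of ties.

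**Outcome of gradient flow training.** Let
$$g_{jk}=\langle u_j(0),\mu_k\rangle,\qquad g_k=\max_{j:\,s_j=y_k}g_{jk}.$$
Write $\bar f_t=f(\cdot\,;\theta(t))/\log(1/\mathcal L(t))$ for the normalized network, and set
$$T_-=\exp\exp(T/L^{p+2}),\qquad T_+=\exp\exp(TL).$$

**Theorem 1 (Merging and delayed robustness).** *If $\beta\ge1/2$, let $\mathcal S$ be the partition into singletons. If $\beta<1/2$, assume that $B$ is regular or positive, and let $\mathcal S$ be the output of the merging rule when subclasses are ordered by decreasing $g_k$. With high probability, $\log(1/\mathcal L(t))\asymp\log t$ for all $t\ge T$, and:*

1. *$\displaystyle\sup_{T\le t\le T_-}\|\bar f_t-F_{\mathcal S}\|_\infty=o(1)$.*
2. *$\displaystyle\sup_{t\ge T_+}\|\bar f_t-F^{(p)}\|_\infty=o(1)$. If $\mathcal S$ consists of singletons, $T_+$ can be replaced by $T$.*

The first consequence is a sharp threshold for the time to robustness.

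**Corollary 1 (Positive correlations).** *Let $B$ be positive and $1/\sqrt K<\rho<1/\sqrt2$. Let $T_\rho$ be the supremum of the times at which the robust accuracy at radius $\rho$ is below $1/2$. With high probability,*
$$T_\rho\le D^{p/2-1}\ \text{ if }\beta\ge\tfrac12,\qquad\qquad \log\log T_\rho=D^{p/2-1+o(1)}\ \text{ if }\beta<\tfrac12 .$$
*In the second case, throughout $[T,T_-]$ the clean accuracy is $1-o(1)$ and the robust accuracy is $o(1)$.*

The delay does not need correlations of one sign. It occurs for typical centers as soon as the ambient dimension is polynomially larger than the dimension they are drawn from.

**Corollary 2 (Padding with zeros).** *Draw the centers independently and uniformly from the unit sphere of $\mathbb R^d$, and append $D-d$ zeros to each. Let $K_0=\min\{K_1,K_2\}$ and fix $\rho<1/\sqrt2$.*

- *If $d=D$, then with high probability the robust accuracy at radius $\rho$ is $1-o(1)$ for all $t\ge T$.*
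- *If $d=\lceil D^{2\beta}\rceil$ with $\beta<1/2$, the same holds for all $t\ge T_+$. However, with probability at least $1-2^{1-0.4K_0}-o(1)$, the robust accuracy at radius $\sqrt{10/K_0}$ is $o(1)$ throughout $[T,T_-]$.*

The rule merges nothing when all correlations are negative. This gives a remedy that uses no labels.

**Corollary 3 (Slight centering).** *Let $B$ be arbitrary and $0<\beta'<\min\{\beta,1/2\}$. Train instead on the vectors $\mu_k-D^{-\beta'}\sum_l\mu_l$, normalized to unit length. For fixed $\rho<1/\sqrt2$, with high probability the robust accuracy on the original test distribution is $1-o(1)$ for all $t\ge T$.*

**Remark 1.** The delay can be stated without reference to time. Whenever merging occurs, the network is still close to $F_{\mathcal S}$ when the loss reaches $\exp(-\exp(D^{p/2-1-o(1)}))$. A learning-rate schedule can traverse the trajectory faster, but it must still drive the loss this low.

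**Comparison with prior work.** Min and Vidal (2025) prove optimal robustness for Gaussian mixtures with orthonormal centers. Our training data are noiseless, but our centers are correlated. Theorem 1 is consistent with their result and with the conjecture of Min and Vidal (2024). It shows that the limiting classifier is stable under perturbation of the centers, and that the time needed to reach it is not.

Frei et al. (2023) and Li et al. (2025) prove non-robustness for ReLU, where the asymptotic bias itself is at fault. Here averaging occurs although the asymptotic bias is optimal.

Slow onset of implicit bias is known in other models. Moroshko et al. (2020) show that diagonal linear networks with large initialization need an extremely small loss to display their asymptotic bias. Smorodinsky et al. (2026) prove that a two-neuron ReLU network on two points approaches its optimal robust radius at rate $\Theta(1/\log t)$, so the time is exponential in the inverse precision. Our delay occurs for wide networks with small random initialization, at fixed precision, and is doubly exponential in a power of the dimension.

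## 4 Discussion on Gradient Flow Training

### 4.1 Monotone coordinates for pReLU neurons

Write $u_j=w_j/\|w_j\|$, $a_j=\|w_j\|^2$ and $z_{jk}=\langle u_j,\mu_k\rangle$. The proof rests on an exact change of variables.

**Lemma 1.** *At all times $v_j=s_j\|w_j\|$, so $f(x)=\sum_js_ja_j\sigma^p(\langle u_j,x\rangle)$. Moreover, with $N_j=(\|w_j\|/\epsilon)^p$,*
$$N_ju_j=u_j(0)+\sum_ks_jy_k\,c_{jk}\,\mu_k,\qquad \dot c_{jk}=p\,\ell_k\,N_j\,\sigma^{p-1}(z_{jk}),\qquad c_{jk}(0)=0. \tag{1}$$

The coefficients $c_{jk}$ never decrease. Also, subclass $k$ acts on all neurons through a single *clock*
$$\Lambda_k(t)=\int_0^t\ell_k,$$
which runs at unit speed until the subclass begins to be fitted, and then almost stops.

### 4.2 Three time scales

We describe the mechanism informally.

**Escape.** A small overlap $z$ obeys $\dot z\approx pz^{p-1}$, so it reaches order one at time $z^{-r}/(pr)$. The neuron $j_k$ attaining $g_k$, which we call the *champion* of subclass $k$, is therefore due to escape at time
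$$\tau_k=g_k^{-r}/(pr).$$
These times, and the gaps between them, are of order $T$ up to logarithms.

**Merging.** A champion that has reached $\mu_k$ has overlap about $\eta B_{kl}$ with $\mu_l$. If this is positive and the labels agree, it reaches subclass $l$ in time of order $\eta^{-r}$. This is shorter than the wait for the next champion exactly when $\beta<1/2$. The exponential loss does not let the neuron abandon a subclass it has fitted, so it settles at the average of its subclasses. Their clocks stop, and their own champions never escape in polynomial time.

**Recovery.** Once all subclasses are fitted, the clocks advance like $\log\log t$. The unused neurons still need them to advance by about $T$. This gives the double exponential.

## 5 Conclusion

The implicit bias of pReLU networks remains optimally robust under small correlations, but above correlation $D^{-1/2}$ it can be preceded by a doubly exponentially long period of feature averaging. Our results are asymptotic in $D$ with $K$ and $p$ fixed, and we have not studied numerically the dimension at which the effect becomes visible. Noisy training samples, growing $K$, and superpolynomially small initialization are not covered.

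## References

- G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.
- L. Chizat, F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*, 2020.
- S. Frei, G. Vardi, P. Bartlett, N. Srebro. The double-edged sword of implicit bias: generalization vs. robustness in ReLU networks. *NeurIPS*, 2023.
- R. Ge, Y. Ren, X. Wang, M. Zhou. Understanding deflation process in over-parametrized tensor decomposition. *NeurIPS*, 2021.
- M. R. Leadbetter, G. Lindgren, H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.
- B. Li, Z. Pan, K. Lyu, J. Li. Feature averaging: an implicit bias of gradient descent leading to non-robustness in neural networks. *ICLR*, 2025.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
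- K. Lyu, Z. Li, R. Wang, S. Arora. Gradient descent on two-layer nets: margin maximization and simplicity bias. *NeurIPS*, 2021.
- H. Min, R. Vidal. Can implicit bias imply adversarial robustness? *ICML*, 2024. arXiv:2405.15942.
- H. Min, R. Vidal. Gradient flow provably learns robust classifiers for orthonormal GMMs. *ICML*, 2025.
- E. Moroshko, S. Gunasekar, B. Woodworth, J. D. Lee, N. Srebro, D. Soudry. Implicit bias in deep linear classification: initialization scale vs training accuracy. *NeurIPS*, 2020.
- M. Pezeshki, S.-O. Kaba, Y. Bengio, A. Courville, D. Precup, G. Lajoie. Gradient starvation: a learning proclivity in neural networks. *NeurIPS*, 2021.
- Y. Ren, E. Nichani, D. Wu, J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.
- G. Smorodinsky, S. Gimpelson, I. Safran. On the rate of convergence of GD in non-linear neural networks: an adversarial robustness perspective. arXiv:2603.02095, 2026.

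## Appendix A. Proofs for Proposition 1 and the Corollaries

Let $e_k=\sum_l(G^{-1/2})_{kl}\mu_l$. These vectors are orthonormal, and $\|e_k-\mu_k\|=O(\eta)$.

**Proof of Proposition 1.** Let $\hat F$ be $F_{\mathcal S}$ with each $\mu_l$ replaced by $e_l$. With high probability, a test point $x$ from subclass $k$ has $\|x\|\le2+\alpha$ and $\langle e_l,x-e_k\rangle=o(1)$ for all $l$. By homogeneity, $g(x+\delta)=\hat F(e_k+\delta)+o(1)$ uniformly over $\|\delta\|\le\rho$.

Suppose $\rho<\rho_k$. Let $\delta_1$ and $\delta_2$ be the norms of the components of $\delta$ along the block $S\ni k$ and along the opposite class. By Cauchy–Schwarz, $\sqrt{n_k}\,\delta_1+\sqrt{n_k^*}\,\delta_2\le\rho/\rho_k$. Since $\|\cdot\|_p\le\|\cdot\|_2$,
$$y_k\hat F(e_k+\delta)\ge(1-\sqrt{n_k}\,\delta_1)^p-(\sqrt{n_k^*}\,\delta_2)^p\ge(1-\rho/\rho_k)^p>0.$$

Suppose $\rho>\rho_k$. Let $S'$ be a largest opposite block, and take $\delta=\rho\rho_k(\sum_{l\in S'}e_l-\sum_{l\in S}e_l)$, which has norm $\rho$. Then
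$$y_k\hat F(e_k+\delta)=\sigma^p(1-\rho\rho_kn_k)-(\rho\rho_kn_k^*)^p<0.\qquad∎$$

**Almost every $B$ is regular.** Fix one of the finitely many possible histories of the rule, and let $k'$ be the latest member of $S$. Each $Z_l$ equals $n^{-1/2}B_{k'l}$ plus a function of the rows of $B$ indexed by earlier members of $S$. The entries $(B_{k'l})_{l\in R}$ are distinct variables that do not occur in those rows. By Fubini's theorem, zeros and ties have measure zero.

**Proof of Corollary 1.** Combine Theorem 1 with Proposition 1. For $\beta<1/2$ they give $T_-\le T_\rho\le T_+$. ∎

**Proof of Corollary 2.** By the central limit theorem, $\sqrt d\,(G-I)$ converges in law to a symmetric matrix $B$ with independent standard normal entries above the diagonal. By rotation invariance, the law of the accuracies depends on the centers only through $G$. Skorokhod's representation and dominated convergence therefore let us apply Theorem 1 conditionally on $B$, which is almost surely regular. This proves the claims about radius $\rho$.

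Now consider a class with $m$ subclasses, and let $S$ be its first block. Since $\xi_l\ge0$, the stopping condition forces $\sum_{k\in S}B_{kl}<0$ for all $m-|S|$ remaining subclasses $l$. For a fixed $S$ this has probability $2^{-(m-|S|)}$. There are at most $2^{0.47m}$ subsets of size at most $m/10$, so
$$\mathbb P(|S|\le m/10)\le2^{0.47m-0.9m}\le2^{-0.4m}.$$
If neither class has such a small first block, then $\rho_k<\sqrt{10/K_0}$ for every $k$. Apply Proposition 1. ∎

**Proof of Corollary 3.** The new centers are within $o(1)$ of the old ones, and their correlations are $D^{-\beta'}(-2+o(1))$. The corresponding matrix is regular and the rule returns singletons. Apply Theorem 1 and Proposition 1. ∎

## Appendix B. Proof for Theorem 1: Training up to Time $T$

### B.1 Proof for Lemma 1

Let $\Phi(u)=\sum_ky_k\ell_k\sigma^p(\langle\mu_k,u\rangle)$, so that $\langle u,\nabla\Phi(u)\rangle=p\Phi(u)$. The flow is
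$$\dot v_j=\|w_j\|\Phi(u_j),\qquad \dot w_j=v_j\big(\nabla\Phi(u_j)-(p-1)\Phi(u_j)u_j\big).$$
It is locally Lipschitz where all $w_j\neq0$, and it conserves $v_j^2-\|w_j\|^2$. Hence $v_j=s_j\|w_j\|$ and
$$\tfrac{d}{dt}\log a_j=2s_j\Phi(u_j),\qquad \dot u_j=s_j\big(\nabla\Phi(u_j)-p\Phi(u_j)u_j\big). \tag{2}$$
Since $|\Phi(u_j)|\le\mathcal L(0)$, no $w_j$ vanishes or diverges in finite time. By (2), $\frac d{dt}(N_ju_j)=s_jN_j\nabla\Phi(u_j)$, which is (1). ∎

### B.2 Auxiliary lemmas

We write $\tilde O(x)$ for $O(xL^C)$, where $C$ is a constant. A quantity is *negligible*, written $\mathrm{neg}$, if it is $O(D^{-1/C})$. All estimates are uniform over neurons, over the stated times, and over initializations satisfying Lemma 2. A pair $(j,k)$ is *own* if $s_j=y_k$ and *opposite* otherwise. Set
$$\zeta=L/\sqrt D,\qquad\kappa=\eta+\zeta,\qquad\Delta=TL^{-r-3},\qquad\chi=D^{-1/2+\min\{\beta/2,\,1/4\}}.$$

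**Lemma 2 (Initialization).** *With high probability:*

- *(a) $|g_{jk}|\le\zeta$ and $\sqrt D\,g_k\ge\sqrt{\log h}$ for all $j,k$.*
- *(b) $g_{jk}\le(1-L^{-2})g_k$ for own pairs with $j\ne j_k$. For $k\neq l$, we have $\min\{g_k,g_l\}\le(1-L^{-2})\max\{g_k,g_l\}$ and $g_{j_kl}\le g_l/3$.*
- *(c) For each $k$, some own pair $(j,k)$ has $1\le\sqrt D\,g_{jk}\le2$ and $\sqrt D\,g_{jl}\le-1$ for all $l\ne k$.*

*Proof.* Write $u_j(0)$ as a normalized standard Gaussian vector, and let $X_{jk}$ be the coordinate of that vector along $e_k$. As $h\le D^{2C_0}$, Gaussian tail bounds give $\max|X_{jk}|=O(\sqrt L)$ and $\sqrt D\,g_{jk}=X_{jk}+\mathrm{neg}$. Condition on the signs. With high probability each sign occurs at least $h/3$ times.

For $m$ independent standard normals, the maximum is $(1+o(1))\sqrt{2\log m}$ in probability. After multiplication by $\sqrt{2\log m}$, the suitably centered maximum and the gap between the two largest values converge to continuous laws (Leadbetter et al., 1983). Since $\sqrt{\log h}=o(L)$ and the columns of $X$ are independent, all the gaps in (b) exceed $2/L$ in the scale of $X$, with high probability. For $l\ne k$, the entry in column $l$ of the row that wins column $k$ is standard normal, hence $o(\sqrt{\log h})$ in probability. This proves (a) and (b).

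Each neuron satisfies (c) with probability bounded below, and $h\to\infty$. ∎

We work on this event from now on. The champions are then distinct, and
$$L^3\Delta\lesssim\tau_k=o(T),\qquad|\tau_k-\tau_l|\gtrsim L\Delta\quad(k\ne l),\qquad \mathrm{neg}\cdot T=o(\Delta). \tag{3}$$
With $c_j=(c_{jk})_{k}$, define
$$Q_{jk}=N_jz_{jk},\quad M_j=\sqrt{1+\|c_j\|^2},\quad b_{jk}=\frac{c_{jk}}{M_j},\quad\hat a_j=\epsilon^2M_j^{2/p},\quad\phi_{jk}=\hat a_jb_{jk}^p,\quad A=\sum_ja_j.$$
Note that $M_j$ and $\hat a_j$ are nondecreasing. By (1),
$$Q_{jk}=g_{jk}+s_jy_kc_{jk}+\sum_{l\ne k}s_jy_lG_{kl}c_{jl},\qquad\dot c_{jk}=p\,\ell_k\,N_j^{-r}\sigma^{p-1}(Q_{jk}). \tag{4}$$

**Lemma 3 (Coordinates).** *At all times:*

- *(a) $N_j=(1+O(\kappa))M_j$ and $z_{jk}=b_{jk}+O(\kappa)$. For opposite pairs, $c_{jk}\le\zeta+O(\eta\|c_j\|)$, so $b_{jk}=O(\kappa)$.*
- *(b) $f_k=\sum_j\phi_{jk}+O(\kappa A)$.*
- *(c) If $b_{jk}(t')+\kappa\le x$ and $\Lambda_k(t'')-\Lambda_k(t')=o(x^{-r})$, then on $[t',t'']$ we have $b_{jk}\le2x$ and $c_{jk}(t)=c_{jk}(t')+o(xM_j(t))$.*

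*Proof.* Squaring (1) gives $N_j^2=M_j^2+O(\zeta\|c_j\|+\eta\|c_j\|^2)$. For an opposite pair, (4) shows that $c_{jk}$ increases only while $c_{jk}<\zeta+C\eta\|c_j\|$, and this bound is nondecreasing. Dividing (4) by $N_j$ now gives (a). Part (b) follows because $a_j=(1+O(\kappa))\hat a_j$.

For (c), we have $\dot b_{jk}\le\dot c_{jk}/M_j\lesssim\ell_k(b_{jk}+\kappa)^{p-1}$. While $b_{jk}+\kappa\le2x$, the right side integrates to $o(x)$, so this bound persists. Finally, $c_{jk}(t)-c_{jk}(t')\le M_j(t)\int_{t'}^t\dot c_{jk}/M_j$. ∎

An own pair $(j,k)$ is *early* at time $t$ if either $j=j_k$ and $\Lambda_k(t)\le\tau_k-\Delta$, or $j\ne j_k$ and $\Lambda_k(t)\le\tau_k+2\Delta$. A neuron is *dormant* if all its own pairs are early.

**Lemma 4 (Dormancy).** *There is $\zeta'=\tilde O(D^{-1/2})$, with $\zeta'\ge\zeta$, such that the following hold.*

- *(a) Let $(j,k)$ be early at time $t$. Suppose that $\|c_j(t)\|\le\chi$, or that $\beta\ge1/2$ and $j$ is a champion other than $j_k$. Then $b_{jk}\le\zeta'$ on $[0,t]$.*
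- *(b) A dormant neuron has $\|c_j\|=O(\zeta')$. The dormant neurons contribute at most $2$ to $A$.*

*Proof.* Let $\bar g=g_k$ if $j=j_k$, and $\bar g=(1-L^{-2})g_k$ otherwise. By (3), being early implies $\bar g^{-r}-pr\Lambda_k(t)\ge pr\Delta$.

Under either hypothesis in (a), equation (4) gives $Q_{jk}/M_j\le(1+\mathrm{neg})\bar g+b_{jk}=:Y$. In the first case we use $\eta\chi=\mathrm{neg}\cdot D^{-1/2}$. In the second we use $g_k/3+O(\eta)\le\bar g$. Hence $\dot Y\le(1+\mathrm{neg})p\ell_kY^{p-1}$, and
$$Y^{-r}\ge\bar g^{-r}-pr\Lambda_k(t)-\mathrm{neg}\cdot T\gtrsim\Delta .$$
This proves (a), since $\Delta^{-1/r}=\tilde O(D^{-1/2})$.

For a dormant neuron, (a) and Lemma 3(a) give $\|c_j\|=O(\zeta')=o(\chi)$ as long as $\|c_j\|\le\chi$. So $\chi$ is never reached. Thus $a_j\le2\epsilon^2$, and $h\epsilon^2\le1$ finishes the proof. ∎

We say that subclass $k$ is *captured* at the first time $t_k$ at which some $\phi_{jk}$ equals $1$.

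**Lemma 5 (Capture stops the clock).** *On $[0,T]$:*

- *(a) $A=O(L)$, $\ \ell_k\le1+\mathrm{neg}$, and $\frac d{dt}e^{\phi_{jk}}\le O(L)$.*
- *(b) $t_k=o(T)$, and $\ell_k\gtrsim1$ on $[0,t_k]$. Also $\Lambda_k(T)-\Lambda_k(t_k)=\tilde O(1)$ and $\Lambda_k(T)\le\tau_k+o(\Delta)$.*
- *(c) For $j=j_k$, the coordinate $b_{jk}$ is negligible until time $t_k-o(\Delta)$. For own pairs $(j,l)$ with $l\ne k$, we have $b_{jl}=O(\zeta'+\eta^{p-1})$ on $[0,t_k]$.*

*Proof.* Let $T^\circ$ be the first time at which $t=T$, or $A=L^2$, or some $\Lambda_k=\tau_k+2\Delta$. We argue on $[0,T^\circ]$, where every own pair $(j,k)$ with $j\neq j_k$ is early. In particular, all non-champions are dormant.

*Step 1: mass.* Lemma 3(b) gives $\ell_k\le(1+\mathrm{neg})e^{-\phi_{jk}}$ for every $j$. It also gives $f_k\le K+3$ before capture, so $\ell_k\gtrsim1$ then. Since $\phi_{jk}=\epsilon^2c_{jk}^pM_j^{2/p-p}$ and $M_j$ is nondecreasing,
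$$\dot\phi_{jk}\le p\,\hat a_j\,\dot c_{jk}/M_j\lesssim A\ell_k .$$
Thus $\frac d{dt}e^{\phi_{jk}}\lesssim A\le L^2$, and $\phi_{jk}=O(L)$. If $M_j\ge2$, then $\sum_kb_{jk}^2\ge3/4$, so $\hat a_j\lesssim\max_k\phi_{jk}$. If $M_j<2$, then $\hat a_j\le 2$. There are only $K$ champions, so $A=O(L)$.

*Step 2: before capture.* Let $j=j_k$, and restrict to $t\le\min\{t_k,T^\circ\}$.

First consider the period in which $\|c_j\|\le\chi$. Here $b_{jk}$ is negligible and $N_j=1+\mathrm{neg}$. Moreover $Q_{jk}\ge Y:=(1-\mathrm{neg})g_k+c_{jk}$, so $\dot Y\ge(1-\mathrm{neg})p\ell_kY^{p-1}$. As $Y^{-r}$ stays positive, $\Lambda_k\le\tau_k+o(\Delta)$ throughout this period.

If $\|c_j\|$ reaches $\chi$, then at that moment $c_{jl}\le(1+o(1))\zeta'$ for $l\ne k$, by Lemmas 3(a) and 4(a). Hence $c_{jk}=(1+o(1))\chi$. From then on, as long as $c_{jl}\le2\zeta'+\eta c_{jk}$ for all own $l\ne k$, equation (4) gives $Q_{jk}=(1+o(1))c_{jk}$ and $Q_{jl}\lesssim\zeta'+\eta c_{jk}$. Since $\ell_l/\ell_k\lesssim1$,
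$$\frac{dc_{jl}}{dc_{jk}}\lesssim\Big(\frac{\zeta'}{c_{jk}}\Big)^{p-1}+\eta^{p-1}.$$
Integrating gives $c_{jl}\le(1+o(1))\zeta'+O(\eta^{p-1})c_{jk}$, so the assumed bound persists.

In this second period $\dot c_{jk}\gtrsim\min\{c_{jk}^{p-1},c_{jk}\}$, and capture occurs before $c_{jk}$ exceeds $O(\epsilon^{-p})$. The period therefore lasts $O(\chi^{-r}+L)=o(\Delta)$. So $\Lambda_k\le\tau_k+o(\Delta)$ until capture.

*Step 3: after capture.* Let $\phi_{jk}(t_k)=1$. On $[t_k,T^\circ]$ we have $1\le\hat a_j=O(L)$, so $M_j$ grows by a factor $\tilde O(1)$. Also $b_{jk}(t_k)\gtrsim L^{-1/p}$. Since $c_{jk}$ is nondecreasing, it follows that $b_{jk}\ge L^{-C}$ throughout, and that $c_{jk}$ grows by a factor $\tilde O(1)$. On the other hand, $\frac d{dt}\log c_{jk}\gtrsim\ell_kb_{jk}^r$. Hence $\Lambda_k$ increases by only $\tilde O(1)$.

These bounds show that $T^\circ=T$. Finally, $\ell_k\gtrsim1$ before capture gives $t_k\lesssim\tau_k=o(T)$. ∎

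**Lemma 6 (A neuron averages its subclasses).** *Suppose all members of $S$ are captured during $[t',t'']$. Let $t\le T$ satisfy $t-t''\ge D^{1/C}$ and $t-t'=\tilde O(t-t'')$. Suppose that on $[t'',t]$, the coordinates $b_{jl}$ for $l\notin S$ and $b_{ik}$ for $i\ne j$, $k\in S$ are negligible. Then, with $n=|S|$,*
$$b_{jk}(t)=n^{-1/2}+o(1)\quad(k\in S),\qquad\hat a_j(t)=(1+o(1))\,n^{p/2}\log(t-t').$$

*Proof.* Put $E=\log(t-t')\asymp L$. Since $\phi_{jk}(t')\le1$, Lemma 5(a) gives $\phi_{jk}(t)\le(1+o(1))E$ for $k\in S$.

By Lemma 5(b), at some time in $[t'',t]$ we have $\sum_{k\in S}\ell_k=\tilde O(1/(t-t''))$. At that time $\phi_{jk}=f_k+o(1)\ge(1-o(1))E$ for all $k\in S$. Now $\hat a_j^{2/p}\ge\sum_k\phi_{jk}^{2/p}$ and $\hat a_j$ is nondecreasing. Therefore $\hat a_j(t)\ge(1-o(1))n^{p/2}E$.

The two bounds give $b_{jk}(t)\le n^{-1/2}+o(1)$ for $k\in S$. Since $M_j(t)\to\infty$, we also have $\sum_{k\in S}b_{jk}^2=1-o(1)$. This forces $b_{jk}(t)=n^{-1/2}+o(1)$. The upper bound on $\hat a_j=\phi_{jk}/b_{jk}^p$ follows. ∎

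### B.3 Gradient flow follows the merging rule

The *leader* of a block is the champion of its seed. When $\beta\ge1/2$, every subclass is a seed.

**Lemma 7.** *Let $S\in\mathcal S$ have seed $k$ and leader $j$. Then:*

- *(a) On $[0,T]$, the coordinates $b_{jl}$ for $l\notin S$ and $b_{il}$ for $i\ne j$, $l\in S$ are negligible.*
- *(b) $\Lambda_l(T)\le\tau_l-2\Delta$ for $l\in S\setminus\{k\}$.*

*Proof.* For $\beta\ge1/2$, part (b) is vacuous, and (a) follows from Lemmas 3(a), 4 and 5(b).

Let $\beta<1/2$. Then $\zeta'=o(\eta)$, $\kappa=O(\eta)$, and $T_\eta:=\eta^{-r}=\mathrm{neg}\cdot\Delta$. We use induction over the blocks in the order of their creation.

*Step 1: only the leader is active.* Until time $\tau_k+\Delta$, every neuron other than $j$ and the earlier leaders is dormant. For non-champions this is Lemma 5(b). For the champions of non-seeds in earlier blocks it is hypothesis (b). For the champion of an unassigned $l\ne k$, it follows from $\Lambda_l(t)\le t+o(\Delta)$, $\tau_l>\tau_k$ and (3).

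Together with hypothesis (a) for earlier leaders, this shows that $b_{il}$ is negligible until time $\tau_k+\Delta$, for all $i\ne j$ and all unassigned $l$. If such an $l$ is captured by then, Lemmas 5(b) and 3(c) keep these coordinates negligible until $T$. Moreover, $b_{jl}$ is negligible on $[0,T]$ when $l$ lies in an earlier block or has the opposite label.

By Lemma 5(c), it follows that $\ell_k=1+\mathrm{neg}$ until time $\min\{t_k-o(\Delta),\tau_k+\Delta\}$. Since $\Lambda_k\le\tau_k+o(\Delta)$, we get $t_k\le\tau_k+o(\Delta)$.

It now suffices to prove two facts:

- every member of the block is captured by time $t_k+\tilde O(T_\eta)$;
- $b_{jl}=O(\eta)$ on $[0,T]$ for every $l$ left in $R$ when the block is complete.

These give (a). They also give $\Lambda_l(T)\le\tau_k+o(\Delta)$ for members $l$ of the block, which implies (b) by (3).

*Step 2: positive $B$.* Here the block is the whole class. After $t_k$, the own coefficients of $j$ have norm $(1-o(1))M_j$. So (4) and Lemma 3(a) give $Q_{jl}\gtrsim c_{jl}+\eta M_j$ for each own $l$. Also $M_j(t)/M_j(t_k)=\tilde O(1)$. Until $l$ is captured, $Y=c_{jl}/M_j(t_k)+\eta$ therefore satisfies $\dot Y\ge L^{-C}Y^{p-1}$. This can last only for time $\tilde O(T_\eta)$.

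*Step 3: regular $B$.* We follow the loop of the merging rule, with $S,R,\xi$ now denoting its current state and $n=|S|$. Put
$$m_n=\big(\epsilon^{-2}n^{p/2}\log T_\eta\big)^{p/2}=n^{p^2/4}\,m_1 .$$
By Lemma 5(a), $M_j=O(m_1)$ on $[0,T]$. We prove the following statement by induction on $n$.

> $(P_n)$ The members of $S$ are captured between $t_k$ and a time $t^{(n)}=t_k+O(T_\eta)$. For $l\in R$, we have $b_{jl}=O(\eta)$ on $[0,t^{(n)}]$ and $c_{jl}(t^{(n)})=(\xi_l+o(1))\,\eta m_n$.

Lemma 5(c) gives $(P_1)$ with $t^{(1)}=t_k$. Assume $(P_n)$, and let $t'=t^{(n)}+T_\eta/L$. By Lemma 3(c), the estimates for $l\in R$ in $(P_n)$ remain true at $t'$.

For $t\in[t',T]$, as long as $b_{jl}\le\sqrt\eta$ for all $l\in R$, Lemma 6 applies to $S$ with capture interval $[t_k,t^{(n)}]$. Together with (4), it gives
$$\frac{Q_{jl}}{M_j}=b_{jl}+\eta\Big(n^{-1/2}\sum_{k'\in S}B_{k'l}+o(1)\Big)\qquad(l\in R). \tag{5}$$
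It also gives $M_j=(1+o(1))m_n$ while $t-t'=O(T_\eta)$.

*Suppose all $Z_l<0$.* As long as the coefficients $c_{jl}$, $l\in R$, have not moved since $t'$, monotonicity of $M_j$ and (5) give $Q_{jl}/M_j\le\eta(Z_l+o(1))<0$. So they never move on $[t',T]$, and both facts in Step 1 hold.

*Suppose instead that $Z_{l^*}>0$ is the unique maximum.* Let $t''$ be the first time after $t'$ at which some $b_{jl}$, $l\in R$, equals $\sqrt\eta$. Define
$$\tilde t=\frac{t-t'}{T_\eta},\qquad Y_l=\frac{c_{jl}}{\eta m_n}+n^{-1/2}\sum_{k'\in S}B_{k'l}.$$
For $t\le t''$ and bounded $\tilde t$, we have $\ell_l=1+o(1)$ for $l\in R$. So (4) and (5) give
$$\frac{dY_l}{d\tilde t}=(1+o(1))\,p\,\sigma^{p-1}(Y_l+o(1)),\qquad Y_l(0)=Z_l+o(1).$$
In particular $Y_{l^*}^{-r}=Z_{l^*}^{-r}-pr\tilde t+o(1)$. The limiting equations for the other $l$ have bounded solutions slightly beyond $\tilde t^*=Z_{l^*}^{-r}/(pr)$, and the $Y_l$ follow them by Grönwall's inequality. Hence it is $l^*$ that reaches $\sqrt\eta$, at rescaled time $\tilde t^*+o(1)$. At that moment,
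$$c_{jl}(t'')=(\xi_l+J_l+o(1))\,\eta m_n\qquad(l\in R\setminus\{l^*\}).$$

After $t''$ we have $M_j\asymp m_n$, so $b_{jl^*}\gtrsim\sqrt\eta\gg\kappa$. Until $l^*$ is captured, $Y=c_{jl^*}/m_n$ thus satisfies $\dot Y\gtrsim Y^{p-1}$. Capture therefore occurs at a time $t^{(n+1)}=t''+O(\eta^{-r/2})=t''+o(T_\eta)$. By Lemma 3(c), the remaining $c_{jl}$, $l\in R$, change by $o(\eta m_n)$ in the meantime. Since $m_n/m_{n+1}=(n/(n+1))^{p^2/4}$, this proves $(P_{n+1})$. ∎

Apply Lemma 6 to each block at time $T$, with capture interval $[0,\max_kt_k]$. The leader $j$ of a block $S$ satisfies
$$b_{jk}(T)=|S|^{-1/2}\mathbb 1_{k\in S}+o(1),\qquad a_j(T)=(1+o(1))|S|^{p/2}\log T. \tag{6}$$
By Lemmas 5(b) and 7(b), all other neurons remain dormant until some clock advances by a further $\Delta$.

## Appendix C. Proof for Theorem 1: Training after Time $T$

For $t\ge T$, define
$$\lambda=\log(1/\mathcal L),\qquad\gamma=\lambda/A,\qquad\pi_k=\ell_k/\mathcal L,\qquad\Lambda(t)=\int_T^t\mathcal L,\qquad\Gamma=\sum_{S\in\mathcal S}|S|^{p/2}.$$
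By (6), $\lambda(T)=(1+o(1))\log T$ and $\gamma(T)=1/\Gamma+o(1)$. We always have $\lambda\le f_k\le A$.

### C.1 Auxiliary lemmas

Differentiating the network gives $\dot f_k=\sum_lH_{kl}\ell_l$, where, with $\sigma_{jk}=\sigma(z_{jk})$,
$$H_{kl}=\langle\nabla f_k,\nabla f_l\rangle=y_ky_l\sum_ja_j\Big[p^2G_{kl}(\sigma_{jk}\sigma_{jl})^{p-1}-(p^2-2)(\sigma_{jk}\sigma_{jl})^p\Big].$$
Consequently
$$H_{kk}\le p^2A,\qquad H_{kl}\le o(1)\,A\quad(k\ne l). \tag{7}$$
When $y_k=y_l$, the second term in the bracket has a favorable sign. When $y_k\ne y_l$, one of $z_{jk},z_{jl}$ is $O(\kappa)$ for each $j$.

**Lemma 8 (Growth rates).** *For $t\ge T$, the margin $\gamma$ is nondecreasing, and*
$$\dot\lambda\ge2\gamma^2A\mathcal L,\qquad\frac{d\log A}{d\Lambda}=2\gamma+o(1),\qquad A\asymp\lambda\asymp\log t .$$
*In particular,*
$$\Lambda(t)\asymp\log\frac{A(t)}{A(T)}=\log\log t-\log L+O(1). \tag{8}$$

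*Proof.* Monotonicity is the argument of Lyu and Li (2020). Since $A=\|\theta\|^2/2$ and $f$ is 2-homogeneous in $\theta$,
$$\dot A=2\sum_k\ell_kf_k=2\mathcal L\Big(\lambda-\sum_k\pi_k\log\pi_k\Big)\in\big[2\mathcal L\lambda,\ 2\mathcal L(\lambda+\log K)\big].$$
This gives the formula for $d\log A/d\Lambda$. By Cauchy–Schwarz,
$$\dot\lambda=\frac{\|\dot\theta\|^2}{\mathcal L}\ge\frac{\dot A^2}{2A\mathcal L}\ge\frac{\lambda\dot A}A\ge2\gamma^2A\mathcal L .$$
So $\gamma$ is nondecreasing, and $A\asymp\lambda$. By (7) we also have $\|\dot\theta\|\le p\sqrt A\,\mathcal L$. Hence $\frac d{dt}e^\lambda\asymp\lambda$. For large $D$ this implies $\frac d{dt}e^\lambda\ge1\ge\frac d{dt}e^{\lambda/2}$. Integrating from $T$ gives $\lambda\asymp\log t$. ∎

**Lemma 9 (Optimal margin identifies the classifier).** *At any time $t\ge T$ with $\gamma(t)\ge1/K-o(1)$, we have $\|\bar f_t-F^{(p)}\|_\infty=o(1)$.*

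*Proof.* Give neuron $j$ the weight $a_j/\lambda$. The total weight is at most $K+o(1)$. By Lemma 3, for each $k$,
$$\sum_{j:\,s_j=y_k}\frac{a_j}\lambda\, b_{jk}^p\ge1-o(1). \tag{9}$$
Let $b_j^*$ be the largest own coordinate of $j$. The own coordinates satisfy $\sum_kb_{jk}^p\le(b_j^*)^r$. Summing (9) over $k$ therefore gives $\sum_j\frac{a_j}\lambda(1-(b_j^*)^r)=o(1)$.

So all but $o(1)$ of the weight lies on neurons with $b^*_j=1-o(1)$. Each such neuron has $u_j=\mu_k+o(1)$ and $s_j=y_k$ for some $k$. By (9), each $k$ receives weight at least $1-o(1)$, and hence $1+o(1)$. ∎

### C.2 Proof of part 1

Let $T\le t\le T_-$. Then $\log\log t\le\Delta/L$, so $\Lambda(t)=o(\Delta)$ by (8). All non-leaders are therefore dormant.

For a block $S$ with leader $j$, put $W_{Sk}=(a_j/\lambda)^{1/p}b_{jk}$ and $W_S=(W_{Sk})_{k\in[K]}$. From $f_k\ge\lambda$ and $\gamma\ge1/\Gamma-o(1)$, the array $W(t)$ satisfies, up to $o(1)$, the constraints of the compact set
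$$\mathcal K=\Big\{W\ge0:\ \sum_SW_{Sk}^p\ge1\ \text{ for all }k,\quad\sum_S\|W_S\|^p\le\Gamma\Big\}.$$
So $W(t)$ is within $o(1)$ of $\mathcal K$. By (6), $W(T)=W^*+o(1)$, where $W^*_{Sk}=\mathbb 1_{k\in S}$.

We claim that $W^*$ is an isolated point of $\mathcal K$. Take $W\in\mathcal K$ near $W^*$, and let $x$ be its largest entry $W_{Sk}$ with $k\notin S$. For $k\in S$ we have $W_{Sk}^p\ge1-Kx^p$, and so $W_{Sk}^2\ge1-Kx^p$. Every block thus has $\|W_S\|^2\ge|S|(1-Kx^p)$, and one block has an additional $x^2$. Hence
$$\sum_S\|W_S\|^p\ge\Gamma+x^2/C-Cx^p.$$
Since $p>2$ and $x$ is small, this forces $x=0$. Then $W\ge W^*$ entrywise, and the last constraint forces $W=W^*$.

By continuity in time, $W(t)=W^*+o(1)$ throughout $[T,T_-]$. By (1), the leader of $S$ then satisfies $(a_j/\lambda)^{1/p}u_j=\sum_{k\in S}\mu_k+o(1)$. The dormant neurons contribute at most $2/\lambda=o(1)$ to $\|\bar f_t\|_\infty$. This proves part 1. ∎

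### C.3 Proof of part 2

If $\mathcal S$ consists of singletons, then $\Gamma=K$, and Lemmas 8 and 9 give the result for all $t\ge T$. In general it suffices to show that $\gamma(T_+)\ge1/K-o(1)$.

*Step 1: all clocks run at comparable speeds.* Put $\gamma_0=1/(2\Gamma)$. By (7) and Lemma 8,
$$\frac{d\log\pi_k}{d\Lambda}=\frac{\dot\lambda-\dot f_k}{\mathcal L}\ge A\big(2\gamma_0^2-p^2\pi_k-o(1)\big).$$
This is at least $A(T)\gamma_0^2/2$ whenever $\pi_k\le\gamma_0^2/p^2$. Also $\log\pi_k(T)\ge-A(T)$. So there is a time $T_1$ with $\Lambda(T_1)=O(1)$ such that $\pi_k\ge\gamma_0^2/p^2$ for all $k$ and all $t\ge T_1$.

*Step 2: a spare neuron reaches each center.* Fix $k$, and let $j=i_k$ be a neuron given by Lemma 2(c). It is not a champion, so it is dormant up to $T_1$. For $l\ne k$, equation (4) gives $Q_{jl}\le c_{jl}-(1-o(1))D^{-1/2}$ during this period. Hence $c_{jl}(T_1)=0$, while $c_{jk}(T_1)>0$.

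After $T_1$, as long as $c_{jl}\le\eta c_{jk}$ for all $l\ne k$, we have
$$Q_{jk}\ge\tfrac12(g_{jk}+c_{jk}),\qquad Q_{jl}\le O(\eta)\,c_{jk}.$$
By Step 1, $\dot c_{jl}\lesssim\eta^{p-1}\dot c_{jk}$. Since $p>2$, the bound $c_{jl}\le\eta c_{jk}$ persists forever.

The quantity $Y=g_{jk}+c_{jk}\ge D^{-1/2}$ then satisfies $dY/d\Lambda\gtrsim\min\{Y^{p-1},Y\}$. So there is a time $T_2$ with $\Lambda(T_2)=O(T)$ after which $c_{i_kk}\ge D$ for every $k$. It follows that $u_{i_k}=\mu_k+o(1)$ for all $t\ge T_2$.

*Step 3: their growth forces the optimal margin.* For $t\ge T_2$, equation (2) gives $d\log a_{i_k}/d\Lambda=2\pi_k+o(1)$. Averaging over $k$, and using $a_{i_k}(T_2)\ge\epsilon^2$, we obtain
$$\log A(t)\ge\frac1K\sum_k\log a_{i_k}(t)\ge\Big(\frac2K-o(1)\Big)\Lambda(t)-O(T).$$
On the other hand, Lemma 8 and the monotonicity of $\gamma$ give
$$\log A(t)\le(2\gamma(t)+o(1))\,\Lambda(t)+O(\log L).$$
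By (8), $\Lambda(T_+)\gtrsim TL$. Comparing the two bounds at $T_+$ gives $\gamma(T_+)\ge1/K-o(1)$. Monotonicity of $\gamma$ and Lemma 9 complete the proof of Theorem 1. ∎
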